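# Bias Correction Needs Memory: The Minimax Rate of Distributed Asynchronous Optimization with $S$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed asynchronous optimization over $n$ stateless, randomly sampled clients with arbitrarily heterogeneous data, when the server has $S$ bits of memory. The bias correction method AsyncBC of Gao, Takezawa and Stich stores a few vectors and converges at rate $1/\sqrt T$. Its authors asked whether $1/T$ is possible. We show that the answer depends on whether $ST$ exceeds $n^2$. Well below this threshold, no algorithm improves on plain SGD for heterogeneous one-dimensional quadratics, even in the leading constant. Building on this, we determine the minimax squared gradient norm for non-convex problems in the memory-limited regime, up to absolute constants:

$$\Theta\Big(\frac{\tau LF_0}{T}+\delta F_0\min\Big\{\frac1{\sqrt T},\frac{n}{T\sqrt S}\Big\}\Big).$$

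Here $\tau$ bounds the delays, $L$ is the smoothness, $\delta$ is the Hessian dissimilarity and $F_0$ is the initial gap. The lower bounds hold for all randomized algorithms.

## 1 INTRODUCTION

Asynchronous methods let a server update the model without waiting for slow clients. When the clients hold different data, each update is biased toward one client, and the rates of the basic methods depend on a gradient dissimilarity bound $\zeta$ (Koloskova et al., 2022). Bias correction aims to remove this dependence.

Most corrections keep a record for every client, either a stored gradient or a mark showing who has contributed to the current full gradient. AsyncBC (Gao et al., 2025) keeps no such record. It starts from one exact gradient and then adds gradient differences from random clients. Its rate is free of $\zeta$, but is of order $1/\sqrt T$, whereas methods with a gradient table reach $1/T$. Gao et al. suspect that the slower rate is inherent to their design, and ask whether this or another mechanism can reach $1/T$.

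We show that the obstacle applies to every algorithm with little memory. To beat sampling noise, a server must account for which clients it has already counted. With $S<n$ bits this takes $n^2/S$ steps, so the population behaves as though it had $n^2/S$ members.

### 1.1 Contribution

- We prove a Cramér–Rao type bound for limited memory (Theorem 1). Until $T$ is of order $n^2/S$, the running sum is an asymptotically optimal summary for estimating the mean of $n$ client values. This holds although the server sees client identities and may meet each client many times.
- We prove that the rate in the abstract is a lower bound, even if $\nabla f(\mathbf x_0)$ is given for free (Theorem 3). For constant delays and $\delta\asymp L$, no $S$-bit method improves on the rate of AsyncBC when $n\le T\le n^2/S$.
- We give a method that attains the bound in finite precision (Theorem 2). It has a $1/T$ rate without any gradient dissimilarity assumption, and its clients send only gradient differences.

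Table 1: Bounds on $\mathbb E\|\nabla f(\hat{\mathbf x})\|^2/F_0$ for $\delta\le L$. The concurrency is $\tau_{\mathcal C}$.

| Result | Memory | Bound |
|---|---|---|
| AsyncBC (Gao et al., 2025) | $O(1)$ vectors | $O\big(L\sqrt{\tau_{\mathcal C}\tau}/T+L\sqrt{\tau/T}\big)$ |
| Peng et al. (2026), $\delta\asymp L$, no delays | unlimited | $\Omega(L\sqrt n/T)$ |
| Corollary 1 | $S$ bits | $\Theta\big((\tau L+\delta\min\{\sqrt T,n/\sqrt S\})/T\big)$ |

### 1.2 Related Work

**Bias Correction and Variance Reduction.** Our method uses the recursive estimator with periodic refresh of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Ringleader ASGD (Maranjyan and Richtárik, 2025) corrects bias asynchronously with a gradient table. Peng et al. (2026) proved that the factor $\sqrt n$ is necessary under individual smoothness. Fazla et al. (2026) proved an $\varepsilon^{-4}$ lower bound for mean-square smooth stochastic oracles with unbounded variance. Neither bound involves memory. Arjevani (2017) and Arjevani et al. (2020) found an $n^2$ barrier when client indices are hidden. Here the indices are visible.

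**Time and Memory.** Memory lower bounds for convex optimization, starting with Marsden et al. (2022), compare memory with the dimension. The closest work to ours concerns the random-query model of Raz and Zhan (2020). They proved an essentially quadratic time–space bound for computing XOR and Majority with zero error, and Dinur (2023) extended it to bounded error. These results concern exact computation, which corresponds to accuracy $1/n$ for a mean. The optimal optimization rate requires hardness at the much coarser accuracy $\sqrt S/n$, which Theorem 1 provides.

**Techniques.** The proof of Theorem 1 combines a discrete van Trees argument, a positivity argument inspired by Ginibre (1967), and the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Our hard function uses hidden paths (Vavasis, 1993) and the sequential hiding and soft projection of Carmon et al. (2020). Near-optimality of gradient descent in fixed dimension was recently established (see Ou, 2026). We give a separate low-dimensional construction because we need to place client heterogeneity in each link of the path.

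## 2 PROBLEM FORMULATION

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Assumption 1.** *The function $f$ is $L$-smooth and $f(\mathbf x_0)-\inf f\le F_0$.*

**Assumption 2.** *Each $f_i-f$ is $\delta$-smooth, where $\delta\le L$.*

No bound on $\|\nabla f_i-\nabla f\|$ is assumed.

**Assumption 3.** *At each step $t=1,\dots,T$, an independent uniformly random client $i_t$ arrives. The server sees $i_t$ and may send it a job. The reply is delivered at the end of one of the steps $t,\dots,t+\tau-1$, chosen by an adversary, where $1\le\tau\le T$. Clients keep no state between jobs.*

This is the sampling rule of AsyncBC, with bounded staleness. The case $\tau=1$ has no delay.

**Definition 1.** *An $S$-bit algorithm keeps at most $S$ bits at the server from one step to the next, and computes its output $\hat{\mathbf x}$ from its final state. A job is any program that makes at most $Q$ adaptive evaluations of $(f_{i_t},\nabla f_{i_t})$. Message lengths and computation within a step are unrestricted. The step number, the problem parameters and a read-only random string are free.*

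## 3 THE MEMORY COST OF BIAS CORRECTION

Consider the simplest heterogeneous problem:

$$f_i(x)=\tfrac12(x-\zeta b_i)^2,\qquad b\text{ uniform on }\{\pm1\}^n,\qquad x^\star=\frac\zeta n\sum_ib_i.\tag{1}$$

SGD from $0$ with stepsizes $1/(n+t)$ returns $\zeta\sum_tb_{i_t}/(n+T)$. Its mean squared error is at most $\zeta^2/(n+T)$. With unlimited memory, $x^\star$ is known exactly after about $n\ln n$ steps.

**Theorem 1.** *Let $T\ge n\ge2$, $\tau=1$ and $\gamma:=T(S+\log_2T)/n^2$. On problem (1), every $S$-bit algorithm satisfies*

$$\mathbb E(\hat x-x^\star)^2\ge\big(1-C\gamma^{1/9}\big)\frac{\zeta^2}{n+T}.$$

The threshold has the right order. For $S\ge C\log(nT)$, the sweep of Section 4 finds $x^\star$ exactly, with high probability, in $O(n^2/S+n\log(nT))$ steps.

### 3.1 Outline of the Analysis

A van Trees argument needs a small perturbation of the input, but every arrival of client $i$ reveals $b_i$ exactly. We therefore connect $b_i=-1$ to $b_i=+1$ through a third input in which client $i$ never arrives. A server with little memory fails to notice the absence of most clients. This gives weights $W_i\approx1$ and a score $Z=\sum_ib_iW_i$ that correlates with the estimation error.

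The difficulty is to bound $\mathbb EZ^2$. Clients whose absence is noticed must be cut off, and which clients these are depends on all of $b$. We handle this in two steps. First, we reveal the arrival indicators of a few random clients, which makes the others nearly pairwise independent given the server's state. Second, we add a positive semidefinite form to $Z^2$, after which all first-order interactions between clients cancel. The full proof is in Appendix A.

## 4 OPTIMAL ASYNC OPTIMIZATION WITH LIMITED MEMORY

From now on the server has free read access to $\nabla f(\mathbf x_0)$, which is also an input of AsyncBC.

A *sweep* sends one job to every client. Put $w=\lfloor S/22\rfloor$. Client $i$ becomes *pending* at step $i\lceil n/w\rceil$ of the sweep. When a pending client arrives, it receives the job and stops being pending. The server stores only the pending set. The sweep lasts

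$$N_*:=n\lceil n/w\rceil+\lceil n\ln(nT^2)\rceil=O\big(n^2/S+n\log(nT)\big)$$

steps.

---

**Algorithm 1** SweepBC

1. **Input:** $\mathbf x_0$, $\mathbf m_0=\nabla f(\mathbf x_0)$, stepsize $\eta$, integers $R,K$. Draw $k^\star$ uniformly from $\{0,\dots,K-1\}$.
2. **For** $k=1,\dots,k^\star$, set $\mathbf x_k=\mathbf x_{k-1}-\eta\mathbf m_{k-1}$ and compute $\mathbf m_k$ as follows.
   - If $R\nmid k$, ask the next $\tau$ arrivals for $\nabla f_i(\mathbf x_k)-\nabla f_i(\mathbf x_{k-1})$. Wait $\tau$ steps and add the average reply to $\mathbf m_{k-1}$.
   - If $R\mid k$, run a sweep asking for $\nabla f_i(\mathbf x_k)-\nabla f_i(\mathbf x_0)$. Wait $\tau$ steps and add the average reply to $\nabla f(\mathbf x_0)$.
3. **Output** $\mathbf x_{k^\star}$, or $\mathbf x_0$ if a sweep fails or a register overflows.

---

### 4.1 Convergence of SweepBC

**Theorem 2.** *Given Assumptions 1–3 and $S\ge Cd\log(2ndT)$, Algorithm 1 with the parameters and rounding of Appendix B is an $S$-bit algorithm with $Q=2$. It satisfies*

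$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\le C\Big(\tau L+\delta\sqrt{\min\{T,N_*\}}\Big)\frac{F_0}T.$$

### 4.2 A Matching Lower Bound

Write $N:=n+n^2/S$ and $\Lambda:=\log(nTQ)$.

**Theorem 3.** *Let $T\ge n\ge C$, $S\ge C\Lambda$ and $d\ge C\Lambda\log\Lambda$. For every $S$-bit algorithm there are functions and delays satisfying Assumptions 1–3 such that*

$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\ge c\Big(\frac{\tau L}Q+\delta\sqrt{\min\{T,N\}}\Big)\frac{F_0}T.$$

*The second term already holds without delays.*

**Corollary 1.** *If, in addition, $Q=2$ and $Cd\log(2ndT)\le S\le n/\log(nT)$, then the minimax value of $\mathbb E\|\nabla f(\hat{\mathbf x})\|^2$ is*

$$\Theta\Big(\frac{\tau LF_0}{T}+\delta F_0\min\Big\{\frac1{\sqrt T},\frac{n}{T\sqrt S}\Big\}\Big).$$

For larger $S$, the two theorems match within a factor $O(\sqrt{\log(nT)})$.

**Remark 1** (Scope). The hard instances have nearly logarithmic dimension, so the bound does not come from the cost of storing the model. Polynomially many local steps do not reduce the second term. The memory cost matters when $S<n$, that is, for populations that are large relative to the model. It also relies on random arrivals, since a server that can call clients in order needs only a counter to visit them all.

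## 5 CONCLUSION AND OUTLOOKS

With randomly sampled stateless clients, $S<n$ bits of memory replace the population size $n$ by $n^2/S$. The $1/\sqrt T$ rate is unavoidable up to that horizon. Beyond it the optimal rate is $1/T$, with $n/\sqrt S$ in place of the usual $\sqrt n$. We leave open the corresponding accelerated rates for convex problems and the case of non-uniform arrivals.

## A ANALYSIS OF MEAN ESTIMATION

Auxiliary notation is local to each appendix.

Take $\zeta=1$ and fix the random string. Let $\theta=\sum_ib_i$, and let $\hat\theta$ be $n\hat x$ clipped to $[-n,n]$. Fix $\eta\in(0,1/2]$ and assume $\gamma\le c\eta^9$. For Theorem 1 it suffices to prove

$$\mathbb E(\hat\theta-\theta)^2\ge(1-C\eta)\frac{n^2}{n+T}.\tag{2}$$

### A.1 Blocks and Transcripts

Let the clients arrive according to independent rate-one Poisson processes, during $p=\lceil(1+\eta)T/(\eta n)\rceil$ blocks of length $\eta$. Add a step counter to the state and freeze the algorithm after $T$ arrivals. The state now has $S_1=S+\lceil\log_2(T+1)\rceil$ bits.

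Fewer than $T$ clients arrive with probability at most $e^{-c\eta^2T}$. Since $T\ge n\ge1/\gamma$, this changes the mean squared error by at most $C\eta n^2/(n+T)$. We may therefore prove (2) in the Poisson model.

Set $\alpha=\sqrt{pS_1/n}\le\eta^4$ and $s=\lceil S_1/\alpha\rceil$. Then $S_1\le s\le2\alpha n/p\le n/2$.

Let $\omega_i^j$ indicate that client $i$ is absent from block $j$. Independently of everything else, draw a size uniformly from $\{0,\dots,s-1\}$ and a uniform set $A_j\subset[n]$ of that size. The transcript is $Y=(Y_1,\dots,Y_p)$, where

$$Y_j=\big(\text{state after block }j,\ A_j,\ (\omega_i^j)_{i\in A_j}\big).$$

We also allow inputs with $b_i=0$, meaning that client $i$ never arrives. Write $b^{i\to u}$ for $b$ with entry $i$ set to $u$. Let $P_b$ be the law of $Y$, and let $q_b^j$ be the transition probability of $Y_j$ given the preceding state.

Put $\xi_i^j=e^\eta\omega_i^j\in[0,2]$. These variables are independent, with mean $1$ and variance $e^\eta-1\le1$. Within a block, deleting a client is the same as conditioning on its absence. Hence, for $b\in\{\pm1\}^n$ and $i\ne k$,

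$$\lambda_i^j:=\mathbb E_b[\xi_i^j\mid Y_{\le j}]=\frac{q^j_{b^{i\to0}}}{q_b^j},\qquad\lambda_{ik}^j:=\mathbb E_b[\xi_i^j\xi_k^j\mid Y_{\le j}]=\frac{q^j_{b^{i,k\to0}}}{q_b^j}.$$

Also, each deletion multiplies a transition probability by at most $2$.

Let $(c_{ik}^j)$ be the covariance matrix of $\xi^j$ given $Y_{\le j}$ under $P_b$. For $i\ne k$, define

$$h_{ik}^j=\sqrt{\lambda_{ik}^j}-\sqrt{\lambda_i^j\lambda_k^j},\qquad\rho_{ik}^2=\max_l\Big(\sum_{j\le l}c_{ik}^j\Big)^2+\sum_j(h_{ik}^j)^2.$$

Note that $c_{ik}^j=\lambda_{ik}^j-\lambda_i^j\lambda_k^j$, so $|c_{ik}^j|\le4|h_{ik}^j|$.

**Lemma 1.** *For every $b\in\{\pm1\}^n$,*

$$\sum_{i,j}\mathbb E_b(\lambda_i^j-1)^2\le C\alpha n,\qquad\sum_{i\ne k}\mathbb E_b\rho_{ik}^2\le C\alpha np.$$

*Proof.* Fix a block, condition on the past and drop the superscript $j$. By independence, $\sum_iI(\omega_i;Y_j)\le I(\omega;Y_j)\le S_1+s$. Pinsker's inequality gives $\sum_i\mathbb E(\lambda_i-1)^2\le Cs$. Summing over blocks proves the first bound.

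The matrix $\Sigma=\operatorname{Cov}(\lambda)$ satisfies $0\preceq\Sigma\preceq\operatorname{Cov}(\xi)\preceq I$ and $\operatorname{tr}\Sigma\le Cs$. For $i\ne k$ we have $\mathbb Ec_{ik}=-\Sigma_{ik}$. Therefore

$$\sum_{i\ne k}(\mathbb Ec_{ik})^2\le Cs.\tag{3}$$

Next we use pinning. Let $X$ be the state after the block. Let $H_r$ be the average of the entropy $H(\omega_i\mid X,\omega_A)$ over $|A|=r$ and $i\notin A$. The numbers $H(\omega_1)-H_r$, $0\le r<n$, are nonnegative and nondecreasing. By the chain rule they sum to $I(\omega;X)\le S_1$. Thus $H_0-H_s\le2S_1/n$.

The difference $H_r-H_{r+1}$ is the average of $I(\omega_i;\omega_k\mid X,\omega_A)$ over $|A|=r$ and distinct $i,k\notin A$. Pairs that meet $A$ have zero conditional information. Averaging over $r<s$ gives

$$\sum_{i\ne k}I(\omega_i;\omega_k\mid Y_j)\le2nS_1/s\le2\alpha n.$$

Relative entropy dominates squared Hellinger distance. Keeping only the outcome $\omega_i=\omega_k=1$ in that distance yields

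$$\sum_{i\ne k}\mathbb Eh_{ik}^2\le C\alpha n.\tag{4}$$

Finally, split $c_{ik}^j$ into a martingale difference and its conditional mean. By Doob's inequality and (4), the martingales contribute $C\alpha np$ to the second bound. By Cauchy–Schwarz and (3), the means contribute $Cp^2s\le C\alpha np$. ∎

### A.2 The Score

For a sequence $z$, put $\|z\|_*=\max_l|\sum_{j\le l}z_j|+\|z\|_2$. Given a transcript, define the distance between two inputs by

$$D(b,b')=\big\|(\ln q_b^j-\ln q_{b'}^j)_j\big\|_*,$$

with $D=\infty$ if one of these probabilities vanishes. The triangle inequality holds. If $D\le R$, the two probabilities of every prefix agree within a factor $e^R$.

Let $\varphi$ equal $1$ on $[0,\eta]$, vanish on $[2\eta,\infty]$, and be linear in between. Define

$$\chi_i=\prod_{u=\pm1}\varphi\big(D(b^{i\to u},b^{i\to0})\big),\qquad W_i=\chi_i\frac{P_{b^{i\to0}}(Y)}{P_b(Y)},\qquad Z=\sum_ib_iW_i,$$

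where $W_i=0$ if $\chi_i=0$. Then $0\le W_i\le e^{2\eta}$.

**Lemma 2.** $\mathbb E[Z(\theta-\hat\theta)]=\sum_i\mathbb EW_i\ge(1-C\eta)n$.

*Proof.* For a fixed transcript, neither $P_b(Y)W_i$ nor $\theta-b_i-\hat\theta$ depends on $b_i$. Summing over $b_i=\pm1$ gives the identity.

If $\|(\lambda_i^j-1)_j\|_*\le\eta/4$, then $D(b,b^{i\to0})\le\eta$. The $\lambda_i^j-1$ are martingale differences, so Doob's inequality and Lemma 1 give

$$\sum_iP_b\big(D(b,b^{i\to0})>\eta\big)\le C\alpha n/\eta^2.$$

On $\{D\le\eta\}$ we have $P_{b^{i\to0}}\ge e^{-\eta}P_b$. Hence $P_{b^{i\to0}}(D>\eta)\le\eta+P_b(D>\eta)$. Now use $\mathbb E_bW_i=\mathbb E_{b^{i\to0}}\chi_i$, take a union bound over $u=\pm1$, and average over $b$. ∎

For indices with $W_i,W_k>0$, including $i=k$, let

$$\Gamma_{ik}=\sum_j\frac{c_{ik}^j}{\lambda_i^j\lambda_k^j},$$

and set the other entries to zero. This matrix is positive semidefinite, so

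$$Z^2\le\sum_{i,k}b_ib_kW_iW_k(1+\Gamma_{ik}).\tag{5}$$

**Lemma 3.** *For $i\ne k$, $\big|\mathbb E[b_ib_kW_iW_k(1+\Gamma_{ik})]\big|\le C\eta^{-2}\,\mathbb E\rho_{ik}^2$.*

*Proof.* Fix the other entries of $b$. Denote the nine remaining inputs by $uv$, with $u,v\in\{-1,0,1\}$. A *corner* has $u,v\ne0$, and its *square* is $\{uv,u0,0v,00\}$. Write $\rho_{uv}$ and $\Gamma_{uv}$ for $\rho_{ik}$ and $\Gamma_{ik}$ at a corner, and put $\mathcal E=\sum_{\text{corners}}\mathbb E_{uv}\rho_{uv}^2$. Define

$$\ell_{uv}^j=\ln\frac{q_{uv}^jq_{00}^j}{q_{u0}^jq_{0v}^j}=\ln\Big(1+\frac{c_{ik}^j}{\lambda_i^j\lambda_k^j}\Big).$$

Constants $C_R$ depend only on $R$.

*Step 1: linearization.* Suppose $D(uv,u0),D(uv,0v)\le R$. Then the sequence $1/(\lambda_i^j\lambda_k^j)-1$ has Euclidean norm at most $C_R$. By Cauchy–Schwarz,

$$\big\|(e^{\ell_{uv}^j}-1)_j\big\|_*\le C_R\rho_{uv},\qquad\text{and in particular}\qquad|\Gamma_{uv}|\le C_R\rho_{uv}.\tag{6}$$

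Suppose further that the whole square has diameter at most $R$. Then $\|\ell_{uv}\|_*\le2R$, and so $\|\ell_{uv}\|_2\le C_R\min\{1,\rho_{uv}\}$. Taylor expansion gives

$$\|\ell_{uv}\|_*\le C_R\rho_{uv},\qquad\big|e^{\sum_j\ell_{uv}^j}-1-\Gamma_{uv}\big|\le C_R\rho_{uv}^2.\tag{7}$$

These statements also hold for prefixes of the transcript.

*Step 2: three close vertices force the fourth.* Fix three vertices of the square of $uv$, and let $a$ be one of them. Let $B$ be the event that these three have diameter at most $R$ while $\|\ell_{uv}\|_*>1$. We claim

$$P_a(B)\le C_R\,\mathbb E_{uv}\rho_{uv}^2.\tag{8}$$

For a transcript in $B$, let $j$ be the first time at which the prefix of $\ell_{uv}$ has norm above $1$. Up to time $j-1$ the square has diameter at most $2R+1$, so its four prefix probabilities are comparable.

If $|\ell_{uv}^j|\le1$, the diameter up to time $j$ is at most $2R+3$. By (7), $\rho_{uv}(Y_{\le j})\ge1/C_R$.

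If $|\ell_{uv}^j|>1$, possibly infinite, then $q_{uv}^j\ge q_a^j/4>0$ and

$$q_{uv}^j(h_{ik}^j)^2=\Big(\sqrt{q_{00}^j}-\sqrt{q_{u0}^jq_{0v}^j/q_{uv}^j}\Big)^2\ge c\max\Big\{q_{00}^j,\frac{q_{u0}^jq_{0v}^j}{q_{uv}^j}\Big\}\ge\frac{q_a^j}{C_R}.$$

The last inequality uses the first entry of the maximum if $00$ is among the three vertices, and the second entry otherwise.

In both cases,

$$P_a(Y_{\le j})\le C_RP_{uv}(Y_{\le j})\,\rho_{uv}(Y_{\le j})^2.$$

These stopped prefixes define disjoint events, and $\rho_{uv}$ is nondecreasing along a transcript. Summing over them proves (8).

*Step 3: all nine inputs are close.* Suppose $W_iW_k>0$ at the corner $uv$, and write $\bar u=-u$, $\bar v=-v$. The five inputs $uv,u0,0v,\bar uv,u\bar v$ then have diameter at most $8\eta$. Apply (8) to the squares of $uv$, $\bar uv$, $u\bar v$ and $\bar u\bar v$, in that order. Outside the exceptional events, this adds $00$, $\bar u0$, $0\bar v$ and $\bar u\bar v$ to a set of bounded diameter. At each application $a$ is already close to $uv$, so (8) transfers to $P_{uv}$.

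Consequently there is an absolute $R_0$ for which the set $\mathcal N$ of transcripts on which all nine inputs have diameter at most $R_0$ satisfies

$$P_{uv}(W_iW_k>0,\ Y\notin\mathcal N)\le C\mathcal E.$$

By (6) and $1+\rho\le2+\rho^2$, transcripts outside $\mathcal N$ contribute at most $C\mathcal E$.

*Step 4: cancellation.* On $\mathcal N$, (7) lets us replace $1+\Gamma_{uv}$ by $e^{\sum_j\ell_{uv}^j}=P_{uv}P_{00}/(P_{u0}P_{0v})$, at total cost $C\mathcal E$. The cutoff $\chi_i$ depends only on $v$, and $\chi_k$ only on $u$. Hence, for each transcript,

$$\sum_{u,v=\pm1}u\,v\,P_{uv}W_iW_k\frac{P_{uv}P_{00}}{P_{u0}P_{0v}}=P_{00}\big(\chi_i(1)-\chi_i(-1)\big)\big(\chi_k(1)-\chi_k(-1)\big).$$

We have $|D(uv,0v)-D(u0,00)|\le\|\ell_{uv}\|_*$, and likewise with the two coordinates exchanged. By (7), each difference of cutoffs is therefore at most $C\eta^{-1}\sum_{\text{corners}}\rho_{uv}$. On $\mathcal N$ we also have $P_{00}\le CP_{uv}$ at every corner. Summing over $\mathcal N$ gives at most $C\eta^{-2}\mathcal E$. Averaging over the other entries of $b$ finishes the proof. ∎

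*Proof of Theorem 1.* If $W_i>0$, then $\lambda_i^j\ge e^{-2\eta}$ for all $j$. Also $\mathbb Ec_{ii}^j\le e^\eta-1$. The diagonal of (5) therefore has expectation at most

$$e^{8\eta}n\big(1+p(e^\eta-1)\big)\le(1+C\eta)(n+T).$$

By Lemmas 1 and 3, the other terms contribute at most $C\eta^{-2}\alpha np\le C\eta T$. Thus $\mathbb EZ^2\le(1+C\eta)(n+T)$. Lemma 2 and Cauchy–Schwarz give (2). ∎

## B ANALYSIS OF SweepBC

**Lemma 4.** *Let $S\ge C\log(2nT)$. With probability at least $1-2/T$, the pending set fits in $S/2$ bits throughout the run, and every completed sweep reaches all clients.*

*Proof.* Fix a step of a sweep. For a set $A$ of clients that have already been made pending, let $E(A)$ be the sum of the numbers of steps since this happened, divided by $n$. All of $A$ is still pending with probability at most $e^{-E(A)}$. The starting times are at least $n/w$ apart, so

$$\sum_Ae^{-E(A)/2}\le\prod_{a\ge0}\big(1+e^{-a/(2w)}\big)\le e^{3w}.$$

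Hence at most $e^{7w}\le2^{S/2}$ sets have $E(A)\le8w$. The pending set is outside this family with probability at most $e^{-w}\le T^{-2}$. A sweep misses some client with probability at most $ne^{-\ln(nT^2)}=T^{-2}$. A union bound finishes the proof. ∎

*Proof of Theorem 2.* Choose

$$K=\Big\lfloor\frac T{4\tau}\Big\rfloor+1,\quad R=\Big\lceil\frac{N_*}\tau\Big\rceil,\quad\bar R=\min\{R,K\},\quad\eta=\frac1{4L+4\delta\sqrt{\bar R/\tau}}.$$

An ordinary iteration takes $2\tau$ steps, and a sweep iteration takes at most $2R\tau$. The run therefore fits in $T$ steps.

Round $\nabla f(\mathbf x_0)$, and each reply after division by $\tau$ or $n$, to the grid $\xi\mathbb Z^d$ with $\xi=\sqrt{LF_0/d}/T^2$. Additions are then exact, so the delivery order is irrelevant. The total rounding error in any $\mathbf m_k$ is at most $\varrho=2\sqrt{LF_0}/T$.

First consider an ideal run with unbounded registers in which every sweep is complete. Apart from rounding, $\mathbf e_k=\mathbf m_k-\nabla f(\mathbf x_k)$ is a martingale that restarts at each sweep. By Assumption 2, its increment at iteration $k$ has conditional variance at most $\delta^2\eta^2\|\mathbf m_{k-1}\|^2/\tau$. With all sums over $0\le k<K$,

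$$\sum\mathbb E\|\mathbf e_k\|^2\le\frac{2\bar R\delta^2\eta^2}\tau\sum\mathbb E\|\mathbf m_k\|^2+2K\varrho^2\le\frac18\sum\mathbb E\|\mathbf m_k\|^2+2K\varrho^2.$$

Smoothness gives

$$f(\mathbf x_{k+1})\le f(\mathbf x_k)-\frac\eta2\|\nabla f(\mathbf x_k)\|^2-\frac{3\eta}8\|\mathbf m_k\|^2+\frac\eta2\|\mathbf e_k\|^2.$$

Summing, we obtain

$$\sum\mathbb E\Big[\|\nabla f(\mathbf x_k)\|^2+\frac12\|\mathbf m_k\|^2\Big]\le\frac{2F_0}\eta+2K\varrho^2\le\frac{4F_0}\eta.\tag{9}$$

Since $K\ge T/(4\tau)$, $\bar R\tau\le\min\{N_*,T\}+\tau$ and $\delta\le L$, the ideal run has the claimed rate.

In the real run, declare an overflow if $\|\mathbf m_k\|^2>8TF_0/\eta$. Until then, $\mathbf m_k/\xi$, $(\mathbf x_k-\mathbf x_0)/(\eta\xi)$ and the partial sums divided by $\xi$ are integer vectors with entries polynomial in $d$ and $T$. Together with the counters they need $O(d\log(2ndT))\le S/2$ bits.

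By (9) and Lemma 4, the two runs differ with probability at most $3/T$. In that case the output is $\mathbf x_0$, and $\|\nabla f(\mathbf x_0)\|^2\le2LF_0$. This adds at most $6LF_0/T$. ∎

## C PROOF OF THE NON-CONVEX LOWER BOUND

Let $M=\min\{T,N\}\ge n$ and $m=\lceil C\Lambda\rceil$. We first hide one direction in $\mathbb R^m$ for $\Omega(M)$ steps. We then build a function that forces many such directions to be found in order.

### C.1 Hiding One Direction

**Lemma 5.** *There are absolute constants $\kappa,\varepsilon_0\in(0,1/4)$, an integer $T_0\ge cM$, and random vectors $v_1,\dots,v_n\in\mathbb R^m$ with average $v$, such that always $\kappa\le\|v\|\le2$ and $\|v_i\|\le C\sqrt M$, and the following holds.*

*Suppose an $S$-bit algorithm reads $v_i$ for one prescribed client and then for $T_0$ random arrivals. In each step it proposes up to $Q+1$ points $z$ of the unit ball. With probability at least $3/4$, none is a **hit**, meaning $\langle v/\|v\|,z\rangle\ge1-2\varepsilon_0$.*

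*Proof.* Choose a small constant $\varepsilon$, and then a small constant $c_1$ depending on $\varepsilon$. Let $T_1=\lfloor c_1M\rfloor$ if this is at least $n$, and $T_1=0$ otherwise. Put $\sigma^2=1/(n+T_1)=\Theta(1/M)$ and $T_0=\lfloor\varepsilon/\sigma^2\rfloor-1$.

*One coordinate.* Draw $b$ uniformly from $\{\pm1\}^n$. Let $y$ be $\sigma^2$ times the sum of $T_1$ randomly sampled entries of $b$, and let $g=\frac1n\sum_ib_i-y$. If entry $i$ was sampled $n_i$ times, then

$$g=\sigma^2\sum_ib_i(1+T_1/n-n_i).$$

Binomial moments give $\sigma^2/2\le\mathbb Eg^2\le\sigma^2$ and $\mathbb Eg^4\le C\sigma^4$. By Hölder's inequality, $\mathbb E|g|\ge2\kappa\sigma$ for an absolute $\kappa\in(0,1/4)$.

Let $a\in[-1,1]$ be computed with $3S$ bits from $y$ and $T_0+1$ further arrivals. For any constant $\beta$, the estimator $y+\beta a$ of the mean of $b$ has mean squared error at least $(1-2\varepsilon)\sigma^2$. For $T_1>0$ this is Theorem 1, applied to all $T_1+T_0+1$ samples, with $\gamma\le Cc_1$. For $T_1=0$ it holds because at least $(1-\varepsilon)n$ entries are unseen. Taking $\beta=\mathbb E[ga]$ gives

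$$|\mathbb E[ga]|\le\sqrt{2\varepsilon}\,\sigma.\tag{10}$$

*The vectors.* Take $m$ independent copies and put $v_i^{(l)}=(b_i^{(l)}-y^{(l)})/(\sigma\sqrt m)$. Then $\|v_i\|\le2/\sigma$ and $\mathbb E\|v\|^2\le1$. By Chebyshev's inequality, the event $\mathcal G=\{\|v\|\le2,\ \|v\|_1\ge\kappa\sqrt m\}$ has probability at least $1-C/m\ge1/2$. Our distribution is this one conditioned on $\mathcal G$. It suffices to show $\Pr(\mathcal G,\text{ a hit})\le1/8$ without conditioning.

The vectors are exchangeable, so we may treat the prescribed client as a random arrival. A simulator stores the first arriving label and swaps it with the prescribed label from then on.

Set $\varepsilon_0=\kappa^2/256$. A hit $z$ is within $2\sqrt{\varepsilon_0}$ of $v/\|v\|$. On $\mathcal G$, its sign vector $a$ therefore satisfies

$$\langle v,a\rangle\ge\|v\|_1-8\sqrt{m\varepsilon_0}\ge\kappa\sqrt m/2.$$

*Selecting a proposal.* Draw a uniformly random subset $J\subset[m]$. A selector that knows all data in the coordinates $J$ simulates the algorithm. It stores the first proposed sign vector with $\langle v_J,a_J\rangle\ge\kappa\sqrt m/5$. Call this vector $a^\star$, with $a^\star=0$ if there is none. The selector uses at most $3S$ bits. For each $l\notin J$, the other coordinates are independent of coordinate $l$ and can be treated as the random string. So (10) gives

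$$\mathbb E\langle v_{J^c},a^\star_{J^c}\rangle\le\sqrt{2\varepsilon m}.$$

The data and the proposals are independent of $J$. By Hoeffding's inequality, outside an event of probability

$$\varpi\le C/m+2(Q+1)(T_0+1)e^{-\kappa^2m/800},$$

$\mathcal G$ holds and every proposed sign vector has $|\langle v_J,a_J\rangle-\langle v_{J^c},a_{J^c}\rangle|\le\kappa\sqrt m/10$. In that case a hit forces a selection, and any selection has $\langle v_{J^c},a^\star_{J^c}\rangle\ge\kappa\sqrt m/10$. By Cauchy–Schwarz, the exceptional event contributes at least $-\sqrt{m\varpi}$ to the expectation. Therefore

$$\Pr(\mathcal G,\text{ a hit})\le\varpi+\frac{10}\kappa\big(\sqrt{2\varepsilon}+\sqrt\varpi\big)\le\frac18,$$

provided $\varepsilon$ is small and the constant in $m$ is large. ∎

### C.2 A Long Chain in Low Dimension

Let $s(a)=10a^3-15a^4+6a^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is $C^2$ and satisfies $s(1-s)\le s'\le2$. For $r\ge8$ and $z\in\mathbb R^m$, define

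$$h(z)=\int_0^{\|z\|}s(a)\,da,\quad\beta_r(z)=s\Big(2-\frac{8\|z\|}r\Big),\quad\psi_r(z)=\int_{\|z\|}^\infty s\Big(\frac{8a}r\Big)s\Big(3-\frac ar\Big)da.$$

The bump $\beta_r$ equals $1$ for $\|z\|\le r/8$ and $0$ for $\|z\|\ge r/4$, and $\|\nabla\beta_r\|\ge8\beta_r(1-\beta_r)/r$. Also $0\le\psi_r\le3r$. For a unit vector $u$, $\mu\ge2$, $\lambda\ge0$ and $\|o-ru\|>r/8$,

$$\|\nabla h(o)-\mu\nabla\psi_r(o-ru)+\lambda(o-ru)\|\ge1.\tag{11}$$

Indeed, if $\|o-ru\|\le2r$, the last two terms are aligned and have total norm at least $2$. Otherwise the component along $o$ is at least $1$.

**Definition 2.** *Let $r=\sigma^{10}$. A $\sigma$-lock with unit key $u\in\mathbb R^m$ is a pair of $C^2$ functions $H(y,o)=H^\circ(y)+h(o)$ and $G(y,o)\in[0,\sigma^{12}]$ such that*

$$\|\nabla H-\theta\nabla G+\lambda(0,o-ru)\|\ge1\quad\text{whenever }\theta\ge1,\ \lambda\ge0,\ \|o-ru\|>r/8.\tag{12}$$

A small gradient of $H-G$ thus requires the output register $o$ to display the key. Below, $\sigma$ exceeds a large absolute constant $\sigma_*$.

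**Leaves.** Let $\pi(w)=w/\sqrt{1+\|w\|^2}$. For $\kappa\le\|v\|\le2$, put $a_v(w)=\langle v/\|v\|,\pi(w/r)\rangle$ and

$$H=2h(w)+h(o),\qquad G=C_0r\big(2+\langle v,\pi(w/r)\rangle\big)+2s\Big(\frac{a_v(w)-1+2\varepsilon_0}{\varepsilon_0}\Big)\psi_r(o-ru).\tag{13}$$

**Lemma 6.** *For a suitable absolute $C_0$, (13) is a $\sigma$-lock with $\|\nabla^2G\|\le1$.*

*Proof.* The range is $O(r)$ and the Hessian is $O(1/r)$. If $a_v\ge1-\varepsilon_0$, apply (11).

Otherwise, with $\bar w=w/r$, the $w$-component in (12) is $2\nabla h(w)-\mu D\pi(\bar w)v/\|v\|$ for some $\mu\ge C_0\kappa$. Let $R=2/\sqrt{\varepsilon_0}$. If $\|\bar w\|\le R$, its norm is at least $C_0\kappa(1+R^2)^{-3/2}-2\ge1$ for large $C_0$.

If $\|\bar w\|>R$, the angle $\phi$ between $w$ and $v$ has $\cos\phi\le1-\varepsilon_0/2$. Put $\mu'=\mu/\sqrt{1+\|\bar w\|^2}$. The radial component is $2-\mu'\cos\phi/(1+\|\bar w\|^2)$, and the tangential component has norm $\mu'\sin\phi$. If the former is below $1$, then $\cos\phi>0$ and $\mu'>R^2$. The latter is then at least $R^2\sqrt{\varepsilon_0/2}\ge1$. ∎

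**Composition.** Take $B=\lfloor\sigma^7-60\sigma^6\rfloor$ $\sigma$-locks $(H,G_k)$ on the same space, with keys $u_1,\dots,u_B$. We put them in sequence using new variables $t\in\mathbb R$ and $z,o'\in\mathbb R^m$, and a new key $u'$. Set

$$\sigma'=\sigma^{19/12},\quad r'=\sigma'^{10},\quad\alpha=1+40/\sigma,\quad E=6B+6,\quad u_0=0.$$

The function $s_j=s(t/r-j)$ rises during *slot* $j$, the interval $[jr,(j+1)r]$. With sums over $1\le k\le B$, define

$$\begin{aligned}
\gamma(t)&=r\sum_ks_{6k+3}(u_k-u_{k-1}),\\
\chi_z&=1-s_5\big(1-\beta_r(z-\gamma(t))\big),\\
\chi_o&=1-\sum_k(s_{6k+1}-s_{6k+5})\big(1-\beta_r(o-(1-s_{6k+4})ru_k)\big),\\
\chi&=\chi_z\chi_o(1-s_{E+1}),\\
V&=\sigma^{18}s_3+(\sigma+40)\int_{-\infty}^t(s_3-s_{E+2})\\
&\quad+\alpha\sum_k\big[s_{6k}G_k+s_{6k+2}(\sigma^{12}-G_k)\big]+2\alpha s_E\psi_{r'}(o'-r'u'),\\
G'&=\chi V,\qquad H'=H+h(z)+h(o')+\int_0^t\big(-1+(\sigma+21)s_4\big).
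\end{aligned}$$

The function $\chi$ marks a tube of depth $V$. The six slots starting at $6k$ act in this order:

1. Switch on lock $k$.
2. Require $o\approx ru_k$.
3. Switch off lock $k$.
4. Move $z$ to $ru_k$.
5. Move $o$ to $0$.
6. Release $o$.

**Lemma 7.** *If $\|\nabla^2G_k\|\le A\le2$ for all $k$, then $(H',G')$ is a $\sigma'$-lock with output $o'$, and $\|\nabla^2G'\|\le A+C/\sigma$.*

*Proof.* We have

$$0\le V\le15\sigma^{18}+\alpha B\sigma^{12}+6\alpha r'\le\sigma^{19},$$

and $\partial_tV\ge0$. Bounded range and smoothness give $\|\nabla G_k\|\le2\sigma^6$. At any $t$, at most one $G_k$ has a nonzero coefficient in $V$. Hence

$$\|\nabla V\|\le C\sigma^8,\quad\|\nabla^2V\|\le\alpha A+C\sigma^{-2},\quad\|\nabla\chi\|\le C/r,\quad\|\nabla^2\chi\|\le C/r^2.$$

The Hessian bound follows from the product rule. To prove (12), put $\Psi=H'-\theta G'$ and $\nu=\theta\chi$.

*Case 1: $t\le5r$ or $t\ge(E+2)r$.* In the first range $\chi=1$ and $\partial_t\Psi\le-1$. In the second, $\chi=0$ and $\partial_t\Psi=\sigma+20$.

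*Case 2: slot $5$ with $\|z\|>r/8$, or slot $6k+5$ with $\|o\|>r/8$.* Here $V$ does not depend on the indicated register, and $\chi$ is radially nonincreasing in it. The term $h$ makes the radial derivative of $\Psi$ at least $1$.

*Case 3: slot $6k+1$ with $\|o-ru_k\|>r/8$, or slot $E+1$.* Here $\partial_t\chi\le0$ and $\partial_tV=\alpha\sigma$. If $\alpha\nu\le1$, then $\partial_t\Psi\ge20$.

Suppose $\alpha\nu>1$. In slot $6k+1$,

$$\nabla_{y,o}\Psi=\nabla H-\alpha\nu\nabla G_k+\tilde\lambda(0,o-ru_k)$$

for some $\tilde\lambda\ge0$, so (12) for lock $k$ applies. In slot $E+1$, apply (11) to $o'$ with $\mu=2\alpha\nu$.

*Case 4: all other points.* To first order, $\chi$ equals $\beta_r(z-\gamma(t))$, possibly multiplied by one bump in $o$. Let $\mathcal D$ be the directional derivative that increases $t$ at unit speed and moves $z$ and $o$ with the centers of their bumps. At most one center moves, at speed at most $4$. Moreover $V$ does not depend on $z$, and does not depend on $o$ while the center for $o$ moves. Thus

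$$\mathcal D\chi=0,\qquad\sigma+16\le\mathcal DH'\le\sigma+24,\qquad\sigma+40\le\mathcal DV\le C\sigma^6.$$

Suppose $\|\nabla_{t,z,o}\Psi\|<1$. Then $|\mathcal D\Psi|<5$, so $\sigma+11\le\nu\,\mathcal DV\le\sigma+29$. It follows that $\nu\ge c\sigma^{-5}$ and $\chi\le\nu\le1-10/\sigma$. One of the bumps is therefore at most $1-5/\sigma$. Since $V\ge\sigma^{18}$, the gradient of $\Psi$ in that bump's register has norm at least

$$\nu\Big(\frac{40V}{\sigma r}-4\sigma^6\Big)-1\ge c\sigma^2-1>1.$$

This is a contradiction. ∎

**The tree.** Start from leaves with $\sigma_0\in[\sigma_*,\sigma_*^{19/12})$ and compose $J\ge1$ times, giving each lock its own key. All locks of one level share the same variables. Since $\sum_j1/\sigma_j$ is small, all the bounds on $\|\nabla^2G\|$ stay below $2$. The number of leaves is $\Theta(\prod_{j<J}\sigma_j^7)=\Theta(\sigma_J^{12})$.

For any $K\ge1$, we can therefore choose $\sigma_0$ and $J$ so that the tree has between $K$ and $CK$ leaves, and at most $CK$ keys. Its dimension is $O(m\log\log(16K))$.

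Number the leaves in order. Give leaf $p$ client vectors $v_{p,i}$ with average $v_p$, and use $v_p$ in (13). Let $\Phi=H-G$ for the top lock. Define $\Phi_i$ by replacing $v_p$ with $v_{p,i}$ in the *first* term of (13) only, in every leaf. Composition is affine in the $G_k$, so $\frac1n\sum_i\Phi_i=\Phi$.

Call a key *late for $p$* if its lock contains a leaf numbered $p$ or higher, and *early* otherwise. A point is *near* the key $u$ of a lock with radius $r$ if that lock's output register, or the register $z$ of its parent, is within $r/4$ of $ru$. Let $U_p$ be the closed set of points that are near a late key or satisfy $a_{v_p}(w)\ge1-2\varepsilon_0$.

**Lemma 8.**

*(a) $\Phi$ is $C$-smooth, $\Phi(0)-\inf\Phi\le CK$, and $\nabla\Phi(0)$ does not depend on the leaf data or the keys. Each $\Phi_i-\Phi$ is $C\max_p\|v_{p,i}-v_p\|$-smooth.*

*(b) Outside $U_p$, $\|\nabla\Phi\|\ge1$, and $\Phi_i$ agrees with a function $\Phi_i^{[p]}$ determined by $v_{p,i}$, the data of the leaves before $p$, and the early keys.*

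*Proof.* (a) The function $H$ is a sum of $C$-smooth functions of separate variables. It satisfies $H(0)=0$ and $H\ge-5\sum_j\sigma_j^{10}$. Also $0\le G\le CK$, and $G$ vanishes near $0$. With $r_0=\sigma_0^{10}$,

$$\Phi-\Phi_i=C_0r_0\sum_pA_p\,\langle v_{p,i}-v_p,\pi(w/r_0)\rangle,$$

where $A_p$ is a product of one factor $\alpha\chi(s_{6k}-s_{6k+2})$ from each level. These products have disjoint supports. They and their first two derivatives are bounded by $C$, because $\sum_j1/\sigma_j\le C$. This proves (a).

(b) The top key is late, so (12) gives the gradient bound. For the other claim, induct from leaf $p$ to the root. At the leaf, the second term of (13) vanishes.

Suppose the leaf belongs to child $k$ of a composite lock. The keys $u_k,\dots,u_B$ are late. From slot $6k+2$ onward, $\chi\ne0$ requires $o$ or $z$ to be near one of them, so $\chi=0$ there. Before that slot, the formula involves only the earlier children, their keys, $G_k$, and the bump $\beta_r(o-ru_k)$. This bump is zero, and the induction hypothesis handles $G_k$. ∎

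### C.3 Proof of Theorem 3

Translate so that $\mathbf x_0=0$. Draw all keys independently and uniformly from the unit sphere. By the spherical cap bound, a fixed point is near a given key with probability at most $2e^{-m/3}$.

We will have $K\le CTQ$, so the construction fits in dimension $d$. By Lemma 8(a), the free initial gradient reveals nothing. It suffices to prove the two terms separately, each for a random instance.

**The memory term.** Deliver all replies immediately. Draw the leaves independently from Lemma 5, and set $K=\lfloor2T/T_0\rfloor+1\le CT/M$. Treat the output as one more query, made in step $T+1$.

Define an ideal run with a pointer $p$, initially $1$. At each query, increase $p$ as long as $a_{v_p}(w)\ge1-2\varepsilon_0$. Stop if $p>K$, and otherwise answer with $\Phi_i^{[p]}$. *Phase $p$* is the period during which the pointer equals $p$.

Condition on the history at the start of phase $p$, the earlier leaves and the early keys. Leaf $p$ and the future arrivals are independent of these. The phase is then an algorithm as in Lemma 5. Its prescribed client is the current one, and its proposals are the points $\pi(w/r_0)$. Call the phase *short* if it ends in the current step or the next $T_0$ steps. This has probability at most $1/4$.

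At most $T/T_0$ completed phases are not short. For the pointer to exceed $K$, at least $K/2$ phases must therefore be short. By Markov's inequality, this has probability at most $1/2$.

A query, together with the event that it is answered at pointer $p$, is independent of the keys that are late for $p$. Hence some query is near a late key with probability at most $CK(TQ+1)e^{-m/3}\le1/4$.

If neither bad event occurs, every query avoids the current set $U_p$. The real and ideal runs then coincide, and the output satisfies $\|\nabla\Phi\|\ge1$. This has probability at least $1/4$.

Finally, rescale:

$$f_i(\mathbf x)=\frac{\epsilon^2}\ell\Phi_i\Big(\frac{\ell\mathbf x}\epsilon\Big),\qquad\ell=\frac\delta{C\sqrt M},\qquad\epsilon^2=\frac{\ell F_0}{CK}.$$

Lemma 8(a) gives Assumptions 1 and 2, and

$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\ge\frac{\epsilon^2}4\ge\frac{c\,\delta\sqrt M\,F_0}T.$$

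**The delay term.** Take $v_{p,i}=v_p$ for all $i$, with independent uniform unit vectors $v_p$. Divide time into rounds $a=0,1,\dots$ of $\tau$ steps, and deliver replies at the end of their round. Set $K=Q\lceil T/\tau\rceil+1$.

Give the $j$-th evaluation of a job issued in round $a$ the index $p=aQ+j$, and give the output the index $K$. In an ideal run, answer queries of index $p$ with $\Phi_i^{[p]}$. Such a query depends only on answers of smaller index, so it is independent of $v_p$ and of the late keys. By the spherical cap bound and a union bound, all queries avoid their sets $U_p$ with probability at least $1/2$. The real run then agrees with the ideal run, and its output has $\|\nabla\Phi\|\ge1$.

The same rescaling with $\ell=L/C$ gives

$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\ge\frac{cLF_0}K\ge\frac{c\,\tau LF_0}{QT}.\qquad∎$$
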